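# Abadie's Condition versus M-Stationarity: the Butterfly Trade-off, and a Relaxation of Any Closed Set with One Additional Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The butterfly relaxation of a mathematical program with complementarity constraints has two regimes. One gives sub-problems that satisfy Abadie's condition, and the other gives M-stationary limits. We ask what it costs to have both. For relaxations of a complementarity pair in its own plane, we prove that the angle of spurious multipliers and the angle by which Abadie's condition fails add up to at least $\pi/2$. The butterfly relaxations attain equality.

We then show that a single additional variable removes the conflict for a constraint $F(x)\in D$, with $F$ continuously differentiable and $D$ any closed set. Near a feasible point satisfying a constraint qualification, our sub-problems satisfy Abadie's condition. Such a point is M-stationary if it is a limit of exact KKT points, and it is such a limit if it is a strict local minimizer. The qualification holds when there is no abnormal multiplier, and also when $F$ is affine and $D$ is a finite union of polyhedra. For any number of complementarity pairs, one is the least number of additional variables with which a relaxation depending only on $D$ achieves both properties for all affine constraints.

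**Keywords:** MPCC - relaxation methods - butterfly relaxation - Abadie constraint qualification - M-stationarity - lifting

**AMS Subject Classification:** 90C30, 90C33, 49J53

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge 0, \tag{MPCC}$$

with continuously differentiable data and $q\ge1$ complementarity pairs. It is a special case of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)\in D, \tag{P}$$

where $f$ and $F:\mathbb R^n\to\mathbb R^d$ are continuously differentiable and $D$ is non-empty and closed.

A relaxation method replaces such a problem by a sequence of smooth programs. These should be regular enough for their minimizers to be KKT points, and their KKT points should converge to M-stationary points.

The relaxation of Scholtes [16] has regular sub-problems, but in general only C-stationary limits. The schemes of Kadrani, Dussault and Benchakroun [8] and of Kanzow and Schwartz [9] have M-stationary limits under weak assumptions [13]. The regularity known for their sub-problems is the Guignard condition, under MPCC-LICQ.

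Migot, Haddou and Dussault [12] exhibit both behaviours within one family. Their butterfly relaxation has parameters $t,r$ and a concave profile $\theta$. For $t\theta'(0)=r$ they obtain Abadie's condition under MPCC-LICQ, but the limits may be merely A-stationary. For $t=o(r)$ they obtain M-stationary limits, but only the Guignard condition. The difference matters: the sub-problems of the second regime can have no KKT point at all, even for linear data (Example 5.1).

We ask whether this exchange is forced, and how many additional variables it takes to avoid it. There are three answers.

1. Among relaxations of one pair in its own plane, the exchange is forced, and the butterflies make it at the best possible rate (Theorem 3.1 and Proposition 3.1).
2. Every closed set $D$ has a relaxation with one additional variable and two inequalities that has both properties under a constraint qualification (Theorems 5.1 to 5.3). For (MPCC) it is explicit and of linear size, and one variable serves all $q$ pairs.
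3. For every $q$, that variable cannot be removed if the relaxation depends only on $D$ and must handle all affine constraints (Theorem 5.4).

Several earlier ideas are close to ours. Stein [17] lifts (MPCC) to a smooth problem with one variable per pair, whose first-order conditions correspond to weak stationarity. Lämmel and Shikhman [11] obtain regular sub-problems and M-stationary limits under MPCC-LICQ, but their sub-problems are disjunctive programs rather than smooth ones. The augmented Lagrangian method of [6] reaches M-stationary points for general sets $D$ by keeping $D$ in its sub-problems. The topological role of C-stationary points is explained in [7].

Our construction uses log-sum-exp smoothing, applied to (MPCC) in [1], and a smoothed distance to the constraint set, as in [18]. It also uses the observation of [2, 16] that second-order conditions exclude spurious limits. The new step is to enforce a second-order condition in the additional variable by a constraint that ends in a cusp. The butterfly with $t\theta'(0)=r$ suggests this step, since a cusp is what gives it Abadie's condition.

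Section 2 contains definitions and the constraint qualification. Section 3 proves the trade-off. Section 4 defines the new relaxation, and Section 5 establishes its properties.

**Notations:** $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, and $F'(x)$ is the Jacobian of $F$. We write $C=\{(a,b)\in\mathbb R^2_+ : ab=0\}$.

## 2 Preliminaries

### 2.1 Non-Linear Programming

Consider a finite system of $C^1$ inequalities, an equality being counted as two inequalities. At a feasible point $z$, let $\mathcal T(z)$ be the tangent cone and $\mathscr L(z)$ the linearized cone. The latter is convex and contains $\mathcal T(z)$.

Abadie's condition (ACQ) is $\mathcal T(z)=\mathscr L(z)$. The Guignard condition asks only that the polar cones agree. Either makes a local minimizer a KKT point, and MFCQ implies ACQ. By Farkas' lemma, $z$ is a KKT point for $f$ if and only if $\nabla f(z)\cdot v\ge0$ for all $v\in\mathscr L(z)$.

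### 2.2 Stationarity and Relaxations

If $p$ is a projection of $z$ on $D$, the non-negative multiples of $z-p$ are the proximal normals at $p$. The limiting normal cone $N_D(z^*)$ consists of the limits of proximal normals at points $p\to z^*$; see [14, Chapter 6]. A feasible point $x^*$ of (P) is *M-stationary* if

$$-\nabla f(x^*)\in F'(x^*)^TN_D(F(x^*)).$$

For (MPCC) we take $F=(g,h,(G_i,H_i)_{i\le q})$ and

$$D=\mathbb R_-^{m_g}\times\{0\}^{m_h}\times C^q. \tag{1}$$

This gives the usual notion: the two multipliers of a biactive pair are both positive, or their product is zero.

**Definition 2.1.** A *relaxation of $D$ with $\ell$ additional variables* is a sequence of finite $C^1$ systems $\Phi^k(z,y)\le0$ on $\mathbb R^d\times\mathbb R^\ell$. The projections $Z_k\subset\mathbb R^d$ of their solution sets must satisfy $\limsup_k Z_k\subset D$, and each point of $D$ must lie in $Z_k$ for all large $k$. The $k$-th relaxed program minimizes $f(x)$ subject to $\Phi^k(F(x),y)\le0$.

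The systems $\Phi^k$ do not depend on $f$ or $F$. We are interested in two properties at a feasible point $x^*$.

- **(A)** There is a neighbourhood $U$ of $x^*$ such that, for large $k$, ACQ holds at every feasible point $(x,y)$ of the $k$-th program with $x\in U$.
- **(M)** If KKT points $(x^k,y^k)$ of infinitely many relaxed programs satisfy $x^k\to x^*$, then $x^*$ is M-stationary.

### 2.3 A Constraint Qualification

We first record the standard fact that near-projections give near-normals.

**Lemma 2.1.** *Let $z_k\to z^*\in D$ with $z_k\notin D$. Let $p_k\in D$ satisfy $|z_k-p_k|/\operatorname{dist}(z_k,D)\to1$. Then every accumulation point of $(z_k-p_k)/|z_k-p_k|$ belongs to $N_D(z^*)$.*

*Proof.* Let $p_k'$ be a projection of $c_k=(z_k+p_k)/2$ on $D$. Since $|c_k-p_k'|\le|z_k-p_k|/2$, the parallelogram law gives

$$|z_k-p_k'|^2+|p_k-p_k'|^2=2|c_k-p_k'|^2+\tfrac12|z_k-p_k|^2\le|z_k-p_k|^2 .$$

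Hence $|p_k-p_k'|=o(|z_k-p_k|)$. The vector $2(c_k-p_k')=z_k-p_k+2(p_k-p_k')$ is a proximal normal at $p_k'$, and $p_k'\to z^*$. ∎

The next condition is a variant of the slope criteria for error bounds [5].

**Definition 2.2.** Condition **(Q)** holds at a feasible point $x^*$ if there is $\gamma>0$ such that

$$|F'(x)^T(F(x)-p)|\ge\gamma|F(x)-p|$$

whenever $|x-x^*|\le\gamma$, $p\in D$ and $|F(x)-p|\le(1+\gamma)\operatorname{dist}(F(x),D)$.

**Proposition 2.1.** *Each of the following implies (Q) at $x^*$.*

*(i) No non-zero $v\in N_D(F(x^*))$ satisfies $F'(x^*)^Tv=0$.*

*(ii) $D$ is a finite union of closed convex sets $P_j$, and there is $\kappa$ such that $\operatorname{dist}(x,F^{-1}(P_j))\le\kappa\operatorname{dist}(F(x),P_j)$ near $x^*$ for each $P_j$ containing $F(x^*)$.*

*Proof.* Suppose that (Q) fails for every $\gamma=1/k$. We obtain $x_k\to x^*$, $z_k=F(x_k)\notin D$ and points $p_k$ as in Lemma 2.1. The unit vectors $v_k=(z_k-p_k)/|z_k-p_k|$ satisfy $F'(x_k)^Tv_k\to0$. Under (i), this contradicts Lemma 2.1.

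Under (ii), pass to a subsequence with all $p_k$ in one set $P_j$, which then contains $F(x^*)$. Let $\pi_k$ be the projection of $z_k$ on $P_j$, and put $d_k=|z_k-\pi_k|$. Convexity gives

$$|p_k-\pi_k|^2\le|z_k-p_k|^2-d_k^2=o(d_k^2).$$

So $u_k=(z_k-\pi_k)/d_k$ also satisfies $F'(x_k)^Tu_k\to0$. Choose $\bar x_k\in F^{-1}(P_j)$ with $|\bar x_k-x_k|\le\kappa d_k$. Since $u_k\cdot(F(\bar x_k)-\pi_k)\le0$,

$$d_k\le u_k\cdot(F(x_k)-F(\bar x_k))=u_k\cdot F'(x_k)(x_k-\bar x_k)+o(d_k)=o(d_k),$$

a contradiction. ∎

For (MPCC), condition (i) is the MPCC-MFCQ of [12, Definition 2.10]. By Hoffman's bound [4], condition (ii) holds at every feasible point when $F$ is affine and the $P_j$ are polyhedra. It also holds under MPCC-CRCQ, because constant rank gives a local error bound on each branch [3].

## 3 The Butterfly Relaxations Are Extremal

### 3.1 Planar Schemes

A *planar scheme* is a sequence of finite $C^1$ systems on $\mathbb R^2$ whose solution sets $X_k$ converge to $C$ in the Painlevé–Kuratowski sense. We test it on the problems

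$$\min\ \lambda\cdot z\quad\text{s.t.}\quad z\in C,\qquad |\lambda|=1. \tag{2}$$

MPCC-LICQ holds for (2), and the multiplier pair at the origin is $\lambda$. The origin is therefore M-stationary exactly when $\lambda\ge0$ or $\lambda_1\lambda_2=0$. We call the other directions *spurious*.

The scheme *accepts* $\lambda$ if, along a subsequence, there are points $z^k\to0$ that are KKT points or local minimizers of $\lambda\cdot z$ on $X_k$.

**Definition 3.1.** The *spurious angle* $\sigma$ is the length of the interior, in the unit circle, of the set of accepted spurious directions. The *Abadie gap* is

$$\Delta=\liminf_{k\to\infty}\ \sup_{z\in X_k}\ \operatorname{length}\{v\in\mathscr L_k(z)\setminus\mathcal T_k(z):|v|=1\}.$$

M-stationary limits force $\sigma=0$ when the Guignard condition holds, and ACQ forces $\Delta=0$. Put

$$\lambda^1(\omega)=(\sin\omega,-\cos\omega),\qquad\lambda^2(\omega)=(-\cos\omega,\sin\omega),$$

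$$A(\alpha,\beta)=\{\lambda^1(\omega):0<\omega<\alpha\}\cup\{\lambda^2(\omega):0<\omega<\beta\}.$$

For $\alpha,\beta\le\pi/2$, the directions in $A(\alpha,\beta)$ make the origin A-stationary but not C-stationary.

### 3.2 The Trade-off

**Lemma 3.1.** *Consider a planar scheme. Let $\lambda^0$ have two negative entries, and let $\alpha,\beta>0$ with $\alpha+\beta<\pi/2$. Set*

$$W=\{w:\lambda^1(\alpha)\cdot w\le0,\ \lambda^2(\beta)\cdot w\le0\}.$$

*There are points $z^k\in X_k$ with $z^k\to0$ such that, for each large $k$, one of the following holds:*

*(a) $z^k$ is a KKT point for $\lambda^0$;*

*(b) $z^k$ is a local minimizer on $X_k$ for $\lambda^1(\alpha)$ or for $\lambda^2(\beta)$;*

*(c) $\operatorname{int}W\subset\mathscr L_k(z^k)\setminus\mathcal T_k(z^k)$.*

*Proof.* The cone $W$ consists of the directions with argument between $\omega_1=\alpha$ and $\omega_2=\pi/2-\beta$. We slide it towards the origin until it meets $X_k$. Write $e=-\lambda^0$.

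*Step 1: the extreme position.* Fix $u\in\operatorname{int}W$. If $p\notin\mathbb R^2_+$, the ray $\{p+su:s>0\}$ meets $C$ at a point of norm at most $K|p|$, with $K$ depending only on $u$. Choose $0<\rho<1/K$ and consider the compact set

$$E_k=\{p\in\rho B:(p+\operatorname{int}W)\cap X_k\cap B=\emptyset\}.$$

For each small $\eta>0$, the set $(\eta,\eta)+W$ misses $C$, so $(\eta,\eta)\in E_k$ for large $k$. Hence a minimizer $p^k$ of $e\cdot p$ on $E_k$ exists, and $\limsup e\cdot p^k\le0$.

An accumulation point $p$ of $(p^k)$ lies in $\mathbb R^2_+$. Otherwise $p+\operatorname{int}W$ would contain a point of $C\cap\operatorname{int}B$, which is a limit of points of $X_k$, contradicting $p^k\in E_k$. Thus $p^k\to0$.

The contact sets $S_k=(p^k+W)\cap X_k\cap B$ can accumulate only in $W\cap C=\{0\}$. Fix $k$ so large that $|p^k|<\rho$ and $S_k\subset\operatorname{int}B$, and write $p=p^k$.

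*Step 2: contact on a side.* Suppose that $S_k$ contains a point $z\ne p$. Then $z-p$ lies on a side of $W$, say

$$\lambda^1(\alpha)\cdot(z-p)=0>\lambda^2(\beta)\cdot(z-p).$$

Points $z'\in X_k$ near $z$ satisfy the same strict inequality and avoid $p+\operatorname{int}W$. Therefore $\lambda^1(\alpha)\cdot z'\ge\lambda^1(\alpha)\cdot z$, which is (b).

*Step 3: contact at the vertex.* Suppose that $S_k\subset\{p\}$. Put $\omega_0=\arg e-\pi/2$, so that $\omega_0<\omega_1<\omega_2<\omega_0+\pi$. Let $d$ be the unit vector with argument $\omega_0-\eta$, where $\eta>0$ is so small that $\omega_2-\omega_0+\eta<\pi$.

Since $e\cdot d<0$, we have $p+sd\notin E_k$ for small $s>0$. So there is

$$z_s\in X_k\cap B\cap(p+sd+\operatorname{int}W).$$

The vector $z_s-p$ is non-zero and has argument in $[\omega_0-\eta,\omega_2]$. As $s\downarrow0$, every accumulation point of $z_s$ lies in $S_k$, so $z_s\to p\in X_k$. Moreover $z_s\notin p+W$, so the argument of $z_s-p$ lies in $[\omega_0-\eta,\omega_1]$.

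Letting $s\downarrow0$ and then $\eta\downarrow0$, we obtain a unit vector $v_1\in\mathcal T_k(p)$ with argument in $[\omega_0,\omega_1]$. Symmetrically, there is a unit vector $v_2\in\mathcal T_k(p)$ with argument in $[\omega_2,\omega_0+\pi]$.

If $e\cdot v\le0$ on $\mathscr L_k(p)$, then (a) holds at $p$. Otherwise $\mathscr L_k(p)$ contains a vector $v$ with argument in $(\omega_0,\omega_0+\pi)$. Being convex, it contains the sectors between $v_1$ and $v$ and between $v$ and $v_2$, and hence it contains $W$. Since $X_k$ avoids $p+\operatorname{int}W$ near $p$, the tangent cone misses $\operatorname{int}W$. This is (c). ∎

**Theorem 3.1.** *Every planar scheme satisfies $\sigma+\Delta\ge\pi/2$. More precisely, if $\Delta\le\pi/2$, at least one of the following holds.*

*(i) Every direction with two negative entries is accepted.*

*(ii) There are $\alpha,\beta\ge0$ with $\alpha+\beta=\pi/2-\Delta$ such that every $\lambda\in A(\alpha,\beta)$ is accepted through local minimizers of the relaxed problems.*

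*Proof.* We may assume that $\bar\omega=\pi/2-\Delta>0$ and that some $\lambda^0$ with negative entries is not accepted. Pass to a subsequence along which the lower limit defining $\Delta$ is a limit. Let $\Lambda$ be the set of directions accepted through local minimizers.

Apply Lemma 3.1 with $\omega,\omega'>0$ such that $\omega+\omega'<\bar\omega$. Case (a) occurs only finitely often, by the choice of $\lambda^0$. So does case (c), because $W$ has opening $\pi/2-\omega-\omega'>\Delta$. Hence

$$\lambda^1(\omega)\in\Lambda\quad\text{or}\quad\lambda^2(\omega')\in\Lambda. \tag{3}$$

Let $\alpha$ be the largest number in $[0,\bar\omega]$ with $A(\alpha,0)\subset\Lambda$, and put $\beta=\bar\omega-\alpha$. If $0<\omega'<\beta$, then $\alpha<\bar\omega-\omega'$. So some $\omega\in(0,\bar\omega-\omega')$ has $\lambda^1(\omega)\notin\Lambda$, and (3) gives $\lambda^2(\omega')\in\Lambda$. ∎

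### 3.3 Butterfly Relaxations

Take the profile $\theta(s)=1-e^{-s}$ of [12], and allow the two wings to have different slopes:

$$a\ge0,\quad b\ge0,\quad F_1F_2\le0,\qquad F_1=b-t_1\theta(a/r),\quad F_2=a-t_2\theta(b/r). \tag{4}$$

The sign constraints are not relaxed, as in [12, Section 5.1]. The slopes are $\kappa_j=t_j/r>0$, and we require $\kappa_1\kappa_2\le1$.

**Proposition 3.1.** *Let $t_1,t_2,r\to0$ with $\arctan\kappa_1\to\alpha$ and $\arctan\kappa_2\to\beta$. Then (4) is a planar scheme with $\Delta=\pi/2-\alpha-\beta$ and $\sigma=\alpha+\beta$. It accepts $A(\alpha,\beta)$, and no spurious direction outside the closure of this set.*

*Proof.* The solution set contains $C$ and satisfies $\min(a,b)\le\max(t_1,t_2)$, so it converges to $C$.

Since $\theta(s)<s$ for $s>0$ and $\kappa_1\kappa_2\le1$, the origin is the only point of $\mathbb R_+^2$ where $F_1\le0$ and $F_2\le0$. The set therefore consists of two wings meeting only at the origin, and LICQ holds elsewhere. At the origin, $\mathscr L=\mathbb R_+^2$, while $\mathcal T$ consists of two sectors of openings $\arctan\kappa_1$ and $\arctan\kappa_2$ along the axes. This gives $\Delta$. It also gives the Guignard condition, so local minimizers are KKT points.

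At a KKT point, either $\lambda\ge0$, or $\lambda$ is a positive multiple of $(\kappa_1\theta'(a/r),-1)$ or of $(-1,\kappa_2\theta'(b/r))$. As $0<\theta'\le1$ on $\mathbb R_+$, all accepted spurious directions lie in the closure of $A(\alpha,\beta)$. Case (ii) of Theorem 3.1 must then hold, with exactly these angles. ∎

All $\alpha,\beta\ge0$ with $\alpha+\beta\le\pi/2$ occur. The two regimes of [12] are $\alpha=\beta=\pi/4$ and $\alpha=\beta=0$. The Scholtes scheme has $\Delta=0$ and realizes case (i). Thus any planar scheme with $\Delta\le\pi/2$ accepts all the spurious directions of the Scholtes scheme, or the open sectors $A(\alpha,\beta)$ of a butterfly with the same gap.

## 4 A Relaxation with One Additional Variable

### 4.1 Definition

Write $D=D_1\times\dots\times D_\nu$ and $z=(z_1,\dots,z_\nu)$. The choice $\nu=1$ is always possible. Let $0<t\le1/2$ and $\varepsilon=t^4$.

Choose non-empty closed convex sets $D_{ij}\subset D_i$, for $j=1,\dots,J_i$, such that every point of $D\cap t^{-1}B$ is within distance $\varepsilon$ of

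$$D^t=\prod_{i}\ \bigcup_{j}D_{ij}.$$

By compactness, this can always be done with singletons. If each $D_i$ is a finite union of closed convex sets, we use those sets, and then $D^t=D$.

Let $P_{ij}$ be the projection on $D_{ij}$. The function $\delta_{ij}=|z_i-P_{ij}z_i|^2$ is $C^1$, with gradient $2(z_i-P_{ij}z_i)$. Put $N=\sum_iJ_i$ and $\tau=\varepsilon^2/N^2$. For $y\in\mathbb R$, define

$$u_{ij}=\delta_{ij}+\frac{\varepsilon j y}{N},\qquad S_i=-\tau\log\sum_je^{-u_{ij}/\tau},\qquad w_{ij}=e^{(S_i-u_{ij})/\tau}.$$

For each $i$, the weights $w_{ij}$ form a probability distribution on the indices $j$. Let $\mu_i$ be its mean and $V_i$ its variance, and set

$$s=y+\frac1N\sum_i\mu_i,\qquad V=\sum_iV_i .$$

The two constraint functions are

$$\varphi(z,y)=\sum_iS_i+\frac\varepsilon2y^2-t^2,\qquad \psi(z,y)=(V-2\varepsilon)^3-9N^6s^2 .$$

They are $C^1$, and the relaxed program is

$$\min_{(x,y)\in\mathbb R^n\times\mathbb R}f(x)\quad\text{s.t.}\quad\varphi(F(x),y)\le0,\quad\psi(F(x),y)\le0. \tag{$R_t$}$$

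For (MPCC), one block has the single piece $\mathbb R_-^{m_g}\times\{0\}^{m_h}$. Each pair gives a block with

$$\delta_{i1}=G_i^2+\min(H_i,0)^2,\qquad\delta_{i2}=H_i^2+\min(G_i,0)^2 .$$

Then $N=2q+1$, and both constraints are evaluated from $F(x)$ in $O(m_g+m_h+q)$ operations.

Differentiation in $y$ gives

$$\varphi_y=\varepsilon s,\qquad s_y=1-\frac V\varepsilon,\qquad V_y=-\frac N\varepsilon\sum_{i,j}w_{ij}(j-\mu_i)^3 . \tag{5}$$

In particular $V\le N^2$ and $|V_y|\le N^2V/\varepsilon$.

The first constraint is a smooth version of $\operatorname{dist}(z,D)\le t$. Smoothing averages the normals of different pieces, and this is the source of spurious limits. By (5), substantial averaging makes $\varphi$ concave in $y$. The second constraint removes the stationary points in $y$ at which this happens.

### 4.2 Basic Estimates

Let $E=\sum_{i,j}w_{ij}\delta_{ij}$, so that $E\ge\operatorname{dist}(z,D^t)^2$. We have $S_i\le\min_ju_{ij}$ and

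$$\sum_jw_{ij}u_{ij}=S_i-\tau\sum_jw_{ij}\log w_{ij}\le S_i+\tau\log J_i .$$

Since $\tau\sum_i\log J_i\le\varepsilon$ and $0<\sum_i\mu_i\le N$, summation gives

$$E-\varepsilon|y|-\varepsilon\ \le\ \varphi+t^2-\frac\varepsilon2y^2\ \le\ \operatorname{dist}(z,D^t)^2+\varepsilon|y| . \tag{6}$$

**Lemma 4.1.** *Let $Z_t$ be the projection of $\{\varphi\le0,\ \psi\le0\}$ on $\mathbb R^d$. Then $Z_t$ is closed and*

$$D^t+tB\subset Z_t\subset D+2tB .$$

*Moreover, each $z\in Z_t$ admits $y$ with $\varphi\le0$, $s=0$ and $\psi<0$.*

*Proof.* By (6), $\varphi(z,\cdot)$ is coercive, uniformly in $z$. At a global minimizer, (5) gives $s=0$ and $V\le\varepsilon$, hence $\psi<0$. Thus $Z_t=\{z:\min_y\varphi(z,y)\le0\}$, which is closed.

If $\operatorname{dist}(z,D^t)\le t$, then $\varphi(z,0)\le0$ by (6). Conversely, $\varphi\le0$ implies

$$E\le t^2+\varepsilon(1+|y|-y^2/2)\le t^2+\tfrac32\varepsilon\le4t^2 .\qquad∎$$

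Since $\varepsilon\le t$, the set $Z_t$ contains $D\cap t^{-1}B$. Any sequence $t_k\downarrow0$ therefore gives a relaxation in the sense of Definition 2.1.

**Lemma 4.2.** *If $\psi=0$ and $s\ne0$, then $s\,\psi_y>0$. If $\psi=0$ and $s=0$, then $V=2\varepsilon$ and $\nabla\psi=0$.*

*Proof.* The second claim is immediate. In the first case, $V>2\varepsilon$ and $|s|=(V-2\varepsilon)^{3/2}/(3N^3)$. By (5),

$$\psi_y=3(V-2\varepsilon)^2V_y+18N^6s\,\frac{V-\varepsilon}{\varepsilon}.$$

The first term has modulus at most $3N^3(V-2\varepsilon)^{3/2}V/\varepsilon$. The second has the sign of $s$ and modulus $6N^3(V-2\varepsilon)^{3/2}(V-\varepsilon)/\varepsilon$. It dominates, because $2(V-\varepsilon)>V$. ∎

We call $(z,y)$ a *rim point* if $\varphi=0$, $s=0$ and $V\le2\varepsilon$.

**Lemma 4.3.** *As $t\downarrow0$, uniformly over rim points with $z$ in a bounded set, there is $p\in D$ such that*

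$$|z-p|=t+O(t^3),\qquad\operatorname{dist}(z,D)=t+O(t^3),\qquad\nabla_z\varphi=2(z-p)+O(t^3).$$

*The constants do not depend on $N$.*

*Proof.* The equation $s=0$ gives $|y|\le1$. With $\varphi=0$, inequality (6) yields

$$t^2-\tfrac32\varepsilon\le\operatorname{dist}(z,D^t)^2\le E\le t^2+\tfrac32\varepsilon .$$

Let $j_i$ be an index nearest to $\mu_i$. Every other index is at distance at least $1/2$ from $\mu_i$, so $1-w_{ij_i}\le4V_i\le8\varepsilon$. Put $p_i=P_{ij_i}z_i$. Then $p\in D^t$ and $(1-8\varepsilon)|z-p|^2\le E$, which proves the first estimate.

For small $t$, the projections of $z$ on $D$ lie in $t^{-1}B$. Hence

$$\operatorname{dist}(z,D^t)-\varepsilon\le\operatorname{dist}(z,D)\le|z-p|,$$

which proves the second estimate.

Finally,

$$\tfrac12\nabla_{z_i}\varphi-(z_i-p_i)=\sum_{j\ne j_i}w_{ij}(z_i-P_{ij}z_i)-(1-w_{ij_i})(z_i-p_i).$$

The Cauchy–Schwarz inequality gives

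$$\left|\tfrac12\nabla_z\varphi-(z-p)\right|\le\sqrt{8\varepsilon E}+8\varepsilon|z-p|=O(t^3).\qquad∎$$

**Corollary 4.1.** *Assume (Q) at $x^*$. There are a neighbourhood $U$ of $x^*$ and $\bar t>0$ such that*

$$|F'(x)^T\nabla_z\varphi(F(x),y)|\ge\gamma t$$

*whenever $x\in U$, $t\le\bar t$ and $(F(x),y)$ is a rim point.*

*Proof.* For small $t$, the point $p$ of Lemma 4.3 is admissible in (Q). The left-hand side is then at least $2\gamma t-O(t^3)$. ∎

## 5 Theoretical Properties

### 5.1 Convergence

**Theorem 5.1.** *Let $t_k\downarrow0$, and let $(x^k,y^k)$ be KKT points of $(R_{t_k})$ with $x^k\to x^*$. Then $x^*$ is feasible for (P). If (Q) holds at $x^*$, then $x^*$ is M-stationary.*

*Proof.* Feasibility follows from Lemma 4.1. Let $\xi_k,\zeta_k\ge0$ be the multipliers of $\varphi$ and $\psi$. Stationarity in $y$ reads

$$\xi_k\varepsilon s+\zeta_k\psi_y=0 .$$

If $s\ne0$, Lemma 4.2 forces $\xi_k=\zeta_k=0$. If $s=0$, feasibility gives $V\le2\varepsilon$, and $\zeta_k\nabla\psi=0$ by the same lemma. In all cases

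$$\nabla f(x^k)+\xi_kF'(x^k)^T\nabla_z\varphi=0, \tag{7}$$

and $\xi_k>0$ only if $(F(x^k),y^k)$ is a rim point.

If $\xi_k=0$ infinitely often, then $\nabla f(x^*)=0$ and we are done. Otherwise, Corollary 4.1 and (7) show that $\xi_kt_k$ is bounded. Lemma 4.3 gives points $p_k\in D$ with

$$\xi_k\nabla_z\varphi=2\xi_kt_k\,\frac{F(x^k)-p_k}{|F(x^k)-p_k|}+o(1).$$

By Lemma 2.1, a subsequence of these vectors converges to an element of $N_D(F(x^*))$. Passing to the limit in (7) completes the proof. ∎

### 5.2 Existence of Lagrange Multipliers

**Theorem 5.2.** *Assume (Q) at $x^*$, and take $U,\bar t$ from Corollary 4.1. For $t\le\bar t$, ACQ holds at every feasible point $(x,y)$ of $(R_t)$ with $x\in U$. MFCQ holds there unless $s=0$ and $V=2\varepsilon$.*

*Proof.* We regard $\varphi,\psi,s,V$ as functions of $(x,y)$.

If $s\ne0$, the direction $(0,-s)$ strictly decreases every active constraint, by (5) and Lemma 4.2. This is MFCQ.

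If $s=0$ and $V<2\varepsilon$, then $\psi$ is inactive. If $\varphi$ is active, its gradient is non-zero by Corollary 4.1. So LICQ holds.

It remains to treat $s=0$ and $V=2\varepsilon$. Here $\nabla\psi=0$, and $\nabla s\ne0$ because $s_y=-1$. The linearized cone is the whole space if $\varphi<0$. If $\varphi=0$, it is the half-space $\{v:\nabla\varphi\cdot v\le0\}$, where $\nabla\varphi\ne0$ by Corollary 4.1.

Consider the directions $v$ with $\nabla s\cdot v\ne0$ and, if $\varphi$ is active, $\nabla\varphi\cdot v<0$. They are dense in the linearized cone. Along such a direction, for small $\alpha>0$, we have $\varphi<0$ and

$$\psi((x,y)+\alpha v)=O(\alpha^3)-9N^6\alpha^2(\nabla s\cdot v)^2(1+o(1))<0 .$$

So these directions are tangent. Since the tangent cone is closed, ACQ follows. ∎

**Theorem 5.3.** *Let $x^*$ be a strict local minimizer of (P) at which (Q) holds. For all small $t$, the program $(R_t)$ has a local minimizer $(x^t,y^t)$ that is a KKT point and satisfies LICQ, with $x^t\to x^*$.*

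*Proof.* Choose a closed ball $K\subset U$ centred at $x^*$ on which $x^*$ is the only minimizer of (P). For small $t$, the compact set $K\cap F^{-1}(Z_t)$ contains $x^*$. Let $x^t$ minimize $f$ on it.

By Lemma 4.1, every accumulation point $\bar x$ of $(x^t)$ is feasible, and $f(\bar x)\le f(x^*)$. Hence $x^t\to x^*$.

Choose $y^t$ as in the last assertion of Lemma 4.1. Once $x^t\in\operatorname{int}K$, the point $(x^t,y^t)$ is a local minimizer of $(R_t)$. It falls under the second case in the proof of Theorem 5.2, so it satisfies LICQ and is a KKT point. ∎

**Example 5.1.** Consider the problem of Scheel and Scholtes [15],

$$\min\ x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\quad x_3\le4x_2,\quad0\le x_1\perp x_2\ge0 .$$

Its unique solution is the origin. Relax the pair by (4) with $\kappa_1=\kappa_2=\kappa\le1/3$.

At a KKT point, the multipliers $\pi_1,\pi_2\ge0$ of the first two inequalities sum to one. The pair must then supply the multiplier $(1-4\pi_1,1-4\pi_2)$, whose entries sum to $-2$. So the point lies on a curved edge of a wing, say $F_1=0$ with $x_1>0$.

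There $x_2<x_1$, so $\pi_1=0$ and the required multiplier is $(1,-3)$. This needs $\kappa\theta'(x_1/r)=1/3$, which is impossible. These butterfly sub-problems therefore have no KKT point. By Theorem 5.3, the programs $(R_t)$ have KKT points whose $x$-components converge to the solution.

### 5.3 The Number of Additional Variables

**Theorem 5.4.** *Fix $q\ge1$ and $m_g,m_h\ge0$, and let $D$ be the set (1). Consider the relaxations of $D$ that satisfy (A) and (M) at every feasible point of every problem (P) with $F$ affine. The least number of additional variables in such a relaxation is exactly one.*

*Proof.* Proposition 2.1(ii) and Theorems 5.1 and 5.2 show that one variable suffices.

Suppose that a relaxation with $\ell=0$ has both properties. Its inequalities may couple all the pairs. Take $n=2$ and $(G_1,H_1)=(x_1,x_2)$, and let every other component of $F$ be zero. The systems $\Phi^k(F(x))\le0$ form a planar scheme.

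Apply Lemma 3.1 with $\lambda^0=-(1,1)/\sqrt2$ and $\alpha=\beta=\pi/6$. For large $k$, property (A) at the origin excludes case (c). It also makes the local minimizers of case (b) KKT points.

Thus, for one of the three objectives $\lambda^0\cdot x$, $\lambda^1(\pi/6)\cdot x$ and $\lambda^2(\pi/6)\cdot x$, KKT points converge to the origin along a subsequence. The origin is M-stationary for none of the three, contradicting (M). ∎

## 6 Concluding Remarks

The two regimes of the butterfly relaxation are the ends of an optimal trade-off among planar schemes. One additional variable removes that trade-off, under (Q), for every closed set. For products of small unions of polyhedra, such as complementarity, vanishing and switching constraints, the construction has linear size. For a general closed set, the number of pieces may be very large.

The results concern exact KKT points. We make no claim about approximate ones, which are known to weaken other relaxations [10]. Nor do we claim numerical efficiency: the smoothing parameter is $t^8/N^2$, and no experiments were made. We have not compared (Q) with the cone-continuity condition of [13].

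The lower bound in Theorem 5.4 uses constant pairs when $q\ge2$. It remains open whether a coupled relaxation without additional variables can satisfy (A) and (M) for $q\ge2$ if it only has to work under MPCC-LICQ.
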